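\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Range}{Range}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Solvability Theorem for Irregular\\ Linear--Quadratic Control with Constant Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang and Xu on irregular linear--quadratic (LQ) control with constant coefficients and positive semi--definite weights. The theorem states that the finite--horizon problem has an optimal control for every initial state exactly when a second Riccati equation has a symmetric solution $P_1$ that restores regularity and for which the constraint $P_1(T)x(T)=0$ can be met. The proof uses no maximum principle, forward and backward equations, distributions or state--space decomposition, and it does not assume that optimal controls are feedbacks. It also determines $P_1(T)$ explicitly and reduces finite--horizon solvability to one matrix identity. The companion theorem on optimal stabilizing controls over an infinite horizon follows from the same completion of squares and the dissipation inequality.
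\end{abstract}

\section{Introduction}\label{s1}

Finite--horizon linear--quadratic (LQ) control with nonnegative cost and a positive definite input weight $R$ has been understood since the work of Kalman~\cite{Kalman}: each initial state has an optimal control, which is read off from a Riccati equation. If $R$ is only positive semi--definite, the infimum need not be attained. One can still write the Riccati equation with a pseudo--inverse, but its solution $P$ may violate the inclusion $\Range(B'P)\subseteq\Range(R)$ that is needed to complete the square. The problem is then called \emph{irregular}.

Three lines of work bear on the existence of optimal controls for singular $R$. The first is geometric. Hautus and Silverman~\cite{HS} and Willems, Kitap\c{c}\i{} and Silverman~\cite{WKS} admit impulsive inputs and decompose the state space. Ferrante and Ntogramatzidis~\cite{FN14} showed that ordinary inputs suffice on a finite horizon if a constrained \emph{algebraic} Riccati equation has a solution. In~\cite{FN16} they proved a converse for the infinite--horizon problem without a stability requirement, using the feedback theorem of~\cite{WKS}. The second line perturbs $R$ to $R+\varepsilon I$ and characterizes existence by the behavior of the perturbed minimizers~\cite{SLY}. For a recent treatment with random coefficients, in which the Riccati equation acquires a measure term, see~\cite{ZYM}. The third line is due to Zhang and Xu~\cite{ZX}, whose Theorem~2 characterizes finite--horizon solvability by a second Riccati equation and a terminal constraint. Their proof transforms the maximum principle into a new forward and backward system and then decouples that system. Its necessity part is written out for optimal controls in feedback form, the general case being described as similar. The later paper~\cite{ZX21} quotes necessity from~\cite{ZX}.

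Here we prove the theorem of Zhang and Xu directly. Sufficiency is one completion of squares, applied twice. For necessity, let $B_0$ be the input matrix of the unpenalized controls. A short pulse nearly cancels any initial state in $\Range(B_0)$, so the infimum from such a state is zero. If it is attained, then $Qx(t)\equiv0$ along the minimizer, and differentiation gives $QA^kB_0=0$ for all $k$. Given this identity, the required Riccati solution can be written down. We also prove the infinite--horizon result \cite[Theorem~6]{ZX}, without taking limits of finite--horizon problems.

The closest earlier arguments are in~\cite{FN14,FN16}. The condition $QA^kB_0=0$ appears in \cite[Lemma~2.3]{FN14} as a consequence of the constrained algebraic Riccati equation. Our construction from this condition is a coordinate--free form of the Schur complement and steering argument in \cite[Lemma~3.1 and Theorem~3.1]{FN14}. Our pulse approximates the impulse used in \cite[Proposition~3]{FN16}, and repeated differentiation of a vanishing output is a standard device of singular control~\cite{HS}. What we add is the derivation of the condition, in a few lines, from attainment on a finite horizon alone, and its use to prove the theorem of~\cite{ZX} in full. The infinite--horizon argument is the classical one based on the dissipation inequality of Willems~\cite{Willems}; see also~\cite{Geerts}.

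Section~\ref{s2} states the two problems and the textbook facts that we use. Sections~\ref{s3} and~\ref{s4} contain the results for the finite and the infinite horizon, and Section~\ref{s5} concludes. The proofs are in the appendices.

All matrices are real. We write $M'$ for the transpose of $M$, $M^\dagger$ for its Moore--Penrose inverse and $\Range(M)$ for its column space. The notation $M\geq0$ means that $M$ is symmetric and positive semi--definite, and $M^{1/2}\geq 0$ is then its square root. A square matrix is \emph{stable} if its eigenvalues have negative real parts.

\section{Problem Formulation}\label{s2}

The state $x\in\mathbb{R}^n$ and the input $u\in\mathbb{R}^m$ are related by
\begin{equation}
\dot x=Ax+Bu,\qquad x(t_0)=x_0,\label{sys}
\end{equation}
and the cost over an interval with $t_0<T$ is
\[
J_T(t_0,x_0;u)=\int_{t_0}^T(x'Qx+u'Ru)\,dt+x'(T)Hx(T).
\]
As in~\cite{ZX}, the coefficients are constant, $Q,R,H\geq0$, and $R$ is singular.

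\medskip\noindent
\textbf{Problem 1:} For each $x_0\in\mathbb{R}^n$, minimize $J_T(t_0,x_0;u)$ over $u\in L^2(t_0,T;\mathbb{R}^m)$.

\medskip
For the infinite horizon take $t_0=0$. A control is \emph{admissible} for $x_0$ if it lies in $L^2(0,\infty;\mathbb{R}^m)$ and is stabilizing, that is, $x(t)\to0$ as $t\to\infty$.

\medskip\noindent
\textbf{Problem 2:} For each $x_0\in\mathbb{R}^n$, minimize $J(x_0;u)=\int_0^\infty(x'Qx+u'Ru)\,dt$ over the admissible controls.

\medskip
Either problem is \emph{solvable} if a minimizer exists for every $x_0$. We keep $t_0$ fixed in Problem~1. By Corollary~\ref{cor} below, requiring solvability for all $t_0<T$ makes no difference.

Put
\[
D_0=-BR^\dagger B',\qquad \F(M)=A'M+MA+Q+MD_0M,
\]
and let $P(t)$ solve the Riccati equation
\begin{equation}
\dot P+\F(P)=0,\qquad P(T)=H.\label{ric}
\end{equation}
The irregular case is the one in which $\Range(B'P(t))\subseteq\Range(R)$ fails. The theorems of~\cite{ZX} that we prove assume irregularity, but our proofs do not need it. Solutions of Riccati equations are taken to be symmetric, as they are implicitly in~\cite{ZX}.

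We use three textbook facts~\cite{Kalman,TSH}, none of which concerns singular control. In the last two, $\bar A$ and $\bar B$ are arbitrary constant matrices with $n$ rows, and $\bar A$ is square.
\begin{enumerate}
\item[(F1)] For any $M\geq0$, the equation $\dot\Pi+\F(\Pi)=0$ with $\Pi(T)=M$ has a symmetric solution on $[t_0,T]$. (It is the standard Riccati equation for the input matrix $B(R^\dagger)^{1/2}$ and the input weight $I$.)
\item[(F2)] For any $t>t_0$, the values $y(t)$ reachable by $\dot y=\bar Ay+\bar Bw$ from $y(t_0)=0$ with $w\in L^2$ form the range of $[\bar B\ \ \bar A\bar B\ \cdots\ \bar A^{n-1}\bar B]$.
\item[(F3)] If for each initial state of $\dot y=\bar Ay+\bar Bw$ some locally integrable $w$ gives $y(t)\to0$, then $(\bar A,\bar B)$ is stabilizable, that is, $\bar A+\bar BK$ is stable for some $K$.
\end{enumerate}

\section{Solution to Problem 1}\label{s3}

Let the columns of $G_0$ be any basis of $\ker R$, and set
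\[
B_0=BG_0,\qquad A_0(t)=A+D_0P(t),\qquad C_0(t)=B_0'P(t).
\]
These agree with the matrices of~\cite{ZX}: the definition of $G_0$ there says that $I-R^\dagger R=G_0\Upsilon$ with $\Upsilon$ of full row rank and $G_0$ of full column rank, so its columns are a basis of $\ker R$. The second Riccati equation, with free terminal value, is
\begin{equation}
\dot P_1+P_1A_0+A_0'P_1+P_1D_0P_1=0.\label{ric1}
\end{equation}
We also put $\Gamma=[B_0\ \ AB_0\ \cdots\ A^{n-1}B_0]$ and let $E$ be the orthogonal projector onto $\Range(H^{1/2}\Gamma)$.

Two algebraic identities serve both horizons. First, for symmetric $P$ and $A_0=A+D_0P$,
\begin{equation}
\F(P+P_1)-\F(P)=P_1A_0+A_0'P_1+P_1D_0P_1.\label{diff}
\end{equation}
Second, if $\Pi$ is symmetric and $\Pi B_0=0$, then $\Pi B=\Pi BR^\dagger R$. Expanding $v'Rv$ therefore gives, for all vectors $x$ and $u$,
\begin{equation}
x'Qx+u'Ru+2x'\Pi(Ax+Bu)=x'\F(\Pi)x+v'Rv,\qquad v=u+R^\dagger B'\Pi x.\label{square}
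\end{equation}

The next lemma is the only place where solvability of Problem~1 is used as a hypothesis.

\begin{lemma}\label{lem}
If $J_T(t_0,b;\cdot)$ has a minimizer for each column $b$ of $B_0$, then $Q\Gamma=0$.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{a1}.

\medskip
The main result is \cite[Theorem~2]{ZX}, with the last sentence added.

\begin{theorem}\label{finite}
Problem~1 is solvable if and only if \eqref{ric1} has a symmetric solution $P_1$ on $[t_0,T]$ with the following two properties.
\begin{enumerate}
\item[(a)] $C_0(t)+B_0'P_1(t)=0$ for $t_0\leq t\leq T$.
\item[(b)] For every $x_0$, some $u_1\in L^2$ makes the solution of
\begin{equation}
\dot x=(A_0+D_0P_1)x+B_0u_1,\qquad x(t_0)=x_0,\label{loop}
\end{equation}
satisfy $P_1(T)x(T)=0$.
\end{enumerate}
When this holds, the minimum is $x_0'\big(P(t_0)+P_1(t_0)\big)x_0$, and the optimal controls are exactly
\begin{equation}
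u=-R^\dagger B'(P+P_1)x+G_0u_1\label{opt}
\end{equation}
with $u_1$ and $x$ as in (b). Moreover, $P_1$ is unique and $P_1(T)=-H^{1/2}EH^{1/2}$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{a2}.

\begin{corollary}\label{cor}
Problem~1 is solvable if and only if $Q\Gamma=0$. In particular, solvability does not depend on the interval $[t_0,T]$ or on $H\geq0$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem} gives one direction. For the other, Appendix~\ref{a2} constructs a solution $P_1$ with (a) and (b) from $Q\Gamma=0$ alone.
\end{proof}

\begin{remark}
Solvability must refer to all initial states, as is made explicit in~\cite{ZX21}. Take $n=m=1$, $A=R=0$ and $B=Q=H=1$. The zero control is optimal for $x_0=0$. However, (a) forces $P+P_1\equiv0$, while \eqref{ric} and \eqref{ric1} give $\dot P+\dot P_1=-1$.
\end{remark}

\begin{remark}
The algebraic Riccati equation assumed in \cite[Theorem~3.1]{FN14} can be unsolvable when Problem~1 is solvable. For $A=0$, $B=(0,1)'$, $Q=\operatorname{diag}(1,0)$ and $R=0$, we have $Q\Gamma=0$, but $\F(M)=Q\neq0$ for every $M$. A similar system appears in \cite[Remark~2]{FN16}.
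\end{remark}

\section{Solution to Problem 2}\label{s4}

In this section $P$ and $P_1$ are constant, $A_0=A+D_0P$ and $C_0=B_0'P$. The two Riccati equations become
\begin{equation}
\F(P)=0,\qquad P_1A_0+A_0'P_1+P_1D_0P_1=0.\label{are}
\end{equation}
The following is \cite[Theorem~6]{ZX}, again with the last sentence added.

\begin{theorem}\label{infinite}
Problem~2 is solvable if and only if \eqref{are} has symmetric solutions $P$ and $P_1$ such that
\begin{enumerate}
\item[(i)] $P+P_1\geq0$;
\item[(ii)] $C_0+B_0'P_1=0$;
\item[(iii)] $(A_0+D_0P_1,B_0)$ is stabilizable.
\end{enumerate}
When this holds, the minimum is $x_0'(P+P_1)x_0$. It is attained by
\begin{equation}
u=\big[-R^\dagger B'(P+P_1)+G_0K\big]x\label{fb}
\end{equation}
for any $K$ that makes $A_0+D_0P_1+B_0K$ stable. Moreover, any symmetric solution of $\F(P)=0$ can then serve as $P$, with a suitable $P_1$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{a3}.

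\section{Conclusions}\label{s5}

For constant coefficients and positive semi--definite weights, the finite--horizon problem is solvable for all initial states exactly when the unpenalized inputs cannot influence $Qx$. These inputs then remove the part $H^{1/2}EH^{1/2}$ of the terminal weight at no cost, which is the meaning of the constraint $P_1(T)x(T)=0$. Our necessity proofs use time invariance, and we make no claim about time--varying or stochastic systems.

\appendix

\section{Proof of Lemma~\ref{lem}}\label{a1}

Write $b=Bg$ with $Rg=0$, and let $0<\varepsilon<T-t_0$. Starting from $b$, apply $u=-g/\varepsilon$ on $[t_0,t_0+\varepsilon]$ and $u=0$ afterwards. Then $Ru=0$ and
\[
x(t)=e^{A(t-t_0)}\Big(I-\frac1\varepsilon\int_0^{\min(\varepsilon,\,t-t_0)}e^{-As}\,ds\Big)b.
\]
This is uniformly $O(1)$ on $[t_0,t_0+\varepsilon]$ and $O(\varepsilon)$ on $[t_0+\varepsilon,T]$, so the cost is $O(\varepsilon)$. A minimizer from $b$ therefore has cost zero. Its control lies in $\ker R=\Range(G_0)$ almost everywhere, and its state satisfies $Qx\equiv0$.

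Take these optimal states as the columns of a matrix $X(t)$. For some $W\in L^2$,
\[
\dot X=AX+B_0W,\qquad X(t_0)=B_0,\qquad QX\equiv0.
\]
Suppose that $QA^kX\equiv0$. Evaluating at $t_0$ gives $QA^kB_0=0$. Differentiating then gives $QA^{k+1}X=-QA^kB_0W=0$ almost everywhere, and hence everywhere by continuity. By induction, $QA^kB_0=0$ for all $k\geq0$. \qed

\section{Proof of Theorem~\ref{finite}}\label{a2}

Write $\Pi=P+P_1$, so that $A_0+D_0P_1=A+D_0\Pi$. By \eqref{ric} and \eqref{diff}, a symmetric $P_1$ satisfies \eqref{ric1} and (a) if and only if
\begin{equation}
\dot\Pi+\F(\Pi)=0,\qquad \Pi B_0=0.\label{Pi}
\end{equation}

\emph{Proof of Sufficiency.} Integrate \eqref{square} along any trajectory of \eqref{sys}. By \eqref{Pi} and $\Pi(T)=H+P_1(T)$,
\begin{equation}
J_T(t_0,x_0;u)=x_0'\Pi(t_0)x_0+\int_{t_0}^Tv'Rv\,dt-x'(T)P_1(T)x(T).\label{cost}
\end{equation}
Let $u^*$ be a control \eqref{opt} supplied by (b). The corresponding $x^*$ and $v^*=G_0u_1$ satisfy $P_1(T)x^*(T)=0$ and $Rv^*=0$. So the last two terms of \eqref{cost} do not change when $(x,v)$ is replaced by $(x-x^*,v-v^*)$. This is the pair produced by the control $u-u^*$ from the initial state $0$. A second use of \eqref{cost} thus gives
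\[
J_T(t_0,x_0;u)=x_0'\Pi(t_0)x_0+J_T(t_0,0;u-u^*)\geq x_0'\Pi(t_0)x_0,
\]
with equality for $u=u^*$. Hence $u^*$ is optimal and the minimum is as stated.

\medskip
\emph{Proof of Necessity.} By Lemma~\ref{lem}, $Q\Gamma=0$. Using (F1), let $\Pi$ solve $\dot\Pi+\F(\Pi)=0$ with
\[
\Pi(T)=H^{1/2}(I-E)H^{1/2}\geq0,
\]
and put $P_1=\Pi-P$. Then $P_1(T)=-H^{1/2}EH^{1/2}$. By the Cayley--Hamilton theorem, $A\Gamma=\Gamma L$ for some matrix $L$. Hence $Z=\Pi\Gamma$ solves the linear equation
\[
\dot Z=-(A'+\Pi D_0)Z-ZL,\qquad Z(T)=0.
\]
So $\Pi\Gamma\equiv0$. In particular $\Pi B_0=0$, which proves \eqref{Pi}.

For (b), let $\bar x$ solve \eqref{loop} with $u_1=0$. By the definition of $E$, there is $r\in\Range(\Gamma)$ with $H^{1/2}r=-EH^{1/2}\bar x(T)$. By (F2), some $u_1$ steers $\dot y=Ay+B_0u_1$ from $y(t_0)=0$ to $y(T)=r$, and $y$ stays in $\Range(\Gamma)$. Thus $\Pi y\equiv0$, so $x=\bar x+y$ solves \eqref{loop} with this $u_1$. Finally, $E^2=E$ gives $EH^{1/2}x(T)=0$, and therefore $P_1(T)x(T)=0$.

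\medskip
\emph{The remaining assertions.} For any $P_1$ as in the theorem, $x_0'\Pi(t_0)x_0$ is the minimum for every $x_0$. This determines the symmetric matrix $\Pi(t_0)$, and then the differential equation in \eqref{Pi} determines $\Pi$. So $P_1$ is the solution just constructed, and $-P_1(T)\geq0$. By \eqref{cost}, a control is therefore optimal exactly when $Rv=0$ almost everywhere and $P_1(T)x(T)=0$. The first of these conditions says that $v=G_0u_1$ for some $u_1\in L^2$, which is \eqref{opt}. \qed

\section{Proof of Theorem~\ref{infinite}}\label{a3}

Let $\Pi$ be a constant symmetric matrix with $\Pi B_0=0$ and $\F(\Pi)\geq0$. For an admissible control we have $x(t)\to0$, so integrating \eqref{square} gives
\begin{equation}
J(x_0;u)=x_0'\Pi x_0+\int_0^\infty\big(x'\F(\Pi)x+v'Rv\big)\,dt,\label{costinf}
\end{equation}
where both sides may be $+\infty$.

\medskip
\emph{Proof of Sufficiency.} Put $\Pi=P+P_1$. Then $\F(\Pi)=0$ by \eqref{diff} and \eqref{are}, and $\Pi B_0=0$ by (ii). So \eqref{costinf} gives $J(x_0;u)\geq x_0'\Pi x_0$ for all admissible $u$. Under \eqref{fb}, the state obeys $\dot x=(A_0+D_0P_1+B_0K)x$ and decays exponentially, so this control is admissible. It attains the bound because $Rv=RG_0Kx=0$.

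\medskip
\emph{Proof of Necessity.} By (F3), $(A,B)$ is stabilizable, so every minimum is finite. The admissible pairs $(x_0,u)$ of finite cost form a vector space on which $J$ is a nonnegative quadratic form. A pair is optimal exactly when it is orthogonal, for this form, to all pairs in the space with initial state $0$. This condition is linear. Choosing minimizers for a basis of $\mathbb{R}^n$ thus gives a minimizer that depends linearly on $x_0$. Hence the minimum is $x_0'\Pi x_0$ for some $\Pi\geq0$.

Start from $\xi\in\mathbb{R}^n$, apply a constant input $w$ on $[0,\varepsilon]$, and continue optimally. This control is admissible, so
\[
\xi'\Pi\xi\leq\int_0^\varepsilon(x'Qx+w'Rw)\,dt+x'(\varepsilon)\Pi x(\varepsilon).
\]
Equality holds at $\varepsilon=0$, and the right derivative there yields the dissipation inequality
\[
\xi'Q\xi+w'Rw+2\xi'\Pi(A\xi+Bw)\geq0\qquad\text{for all }\xi,w.
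\]
For $w\in\ker R$ the left side is affine in $w$. Its linear part must vanish, so $\Pi B_0=0$. Taking $w=-R^\dagger B'\Pi\xi$ and using \eqref{square} then gives $\F(\Pi)\geq0$.

Now apply \eqref{costinf} to an optimal control from an arbitrary $x_0$. The integral is zero, so both of its nonnegative terms vanish almost everywhere. The first term is continuous, so $x_0'\F(\Pi)x_0=0$, and hence $\F(\Pi)=0$. The second term gives $v=G_0u_1$ for a locally integrable $u_1$. The optimal state therefore satisfies
\[
\dot x=(A+D_0\Pi)x+B_0u_1,\qquad x(0)=x_0,\qquad x(t)\to0,
\]
and $(A+D_0\Pi,B_0)$ is stabilizable by (F3).

Finally, let $P$ be any symmetric solution of $\F(P)=0$; one such solution is $\Pi$. Put $P_1=\Pi-P$. Then \eqref{are} follows from \eqref{diff}, and (i)--(iii) are the properties of $\Pi$ established above. \qed

\end{document}
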